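# Deep Generative Models: Size, Steepness, and the Critical Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The input dimension $m$ of a generative network is usually chosen without knowing the dimension $d$ of the data manifold. For densities bounded below, Wang, Niu, Wang and Li (2025) showed that every $m$ permits approximation, with a super-exponential width bound when $m\le d$. We determine the exact price of the input dimension. For these densities on a connected compact manifold, ReLU generators of width $p$, depth $L$, bounded weights and Lipschitz constant at most $\Lambda$ have worst-case Wasserstein-$r$ error of order

$$
(p^2L^2\log p)^{-1/d}+\Lambda^{-1/\gamma},\qquad 
\gamma=\max\Big\{\frac{d-m}{m},\ \frac{r(d-1)}{r+d}\Big\}.
$$

The upper and lower bounds match up to constants for every $m\ge1$ and $1\le r\le\infty$. Thus the input dimension does not affect the order of the network size. It affects the Lipschitz constant only below the critical value $(d+r)/(r+1)$. In Wasserstein-1 distance, $\lceil (d+1)/2\rceil$ inputs give the same rate as any larger number.

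## 1 Introduction

A generative network turns simple noise into samples that resemble data (Goodfellow et al., 2014). Under the manifold hypothesis, the data lie on a manifold of some dimension $d$. Since $d$ is seldom known, the noise dimension $m$ is a guess, and one would like to know what a low guess costs.

Dahal et al. (2022) proved that $d+1$ inputs and polynomial width suffice for any density bounded below on a compact manifold. Wang et al. (2025) extended approximation to every $m$, but their width bound is super-exponential for $m\le d$. They interpret this as a trade-off triangle between dimension, error and size. They leave open both lower bounds and size bounds for Wasserstein distances of higher order.

Other work points to a different cost. With unrestricted weights, one input and polynomial size already suffice (Yang et al., 2022). The resulting generators are steep: a small change of the input moves the output a long way. For scalar input and arbitrary targets, Huang et al. (2026) found the optimal Lipschitz constant. This leaves two questions in the manifold setting. How much steepness does each further input save? Can a generator have optimal size and optimal steepness at once?

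We answer both. Two geometric obstructions determine the Lipschitz constant. The image of the generator must come close to most of the manifold, which forces the exponent $(d-m)/m$. The generator must also spend mass on approaching each sharp peak of the density, which forces $r(d-1)/(r+d)$ however many inputs it has. We construct networks of optimal size that meet the larger of these two bounds.

The main difficulty is the upper bound. A continuous generator leaves mass on the paths between the regions it is meant to sample. If this transit mass is counted as error, two separated peaks already cost order $1/\Lambda$ in $W_1$. We instead spread it thinly enough to fit under the target density, and subtract it from the target. This changes the paths, so we obtain the generator as a fixed point.

Section 2 gives the setting and earlier results. Section 3 states the theorems, and Section 4 evaluates them in examples. Section 5 reduces the proofs to lemmas, and Section 6 discusses limitations. The Appendix proves the lemmas.

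## 2 Preliminaries

We use the maximum norm on cubes and the Euclidean norm on $\mathbb R^D$. We write $|A|$ for the Lebesgue measure of a set, $|\nu|$ for the mass of a measure, and $\langle t\rangle$ for the distance from $t$ to the nearest integer.

### 2.1 Generative Models

Let $\rho$ be uniform on $[0,1]^m$. A generator $g$ produces the law $g_\sharp\rho$. As in Wang et al. (2025), $\mathscr G_{NN}(m,L,p,\kappa)$ consists of maps into $\mathbb R^D$ whose coordinates are ReLU networks with depth at most $L$, width at most $p$, and all weights and biases in $[-\kappa,\kappa]$. We fix $\kappa\ge1$ and write $\mathrm{Lip}(g)$ for the Lipschitz constant on $[0,1]^m$.

### 2.2 Optimal Transport

For finite measures of equal mass,

$$
W_r(\mu,\nu)^r=\inf_\pi\int\|x-y\|^r\,d\pi(x,y),
$$

where $\pi$ ranges over couplings. The distance $W_\infty$ uses the essential supremum of $\|x-y\|$. For probability measures, $W_r\ge W_1$.

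### 2.3 Space-filling Curves

The Peano curve $H:[0,1]\to[0,1]^d$ preserves Lebesgue measure and satisfies

$$
|H(t)-H(t')|\le C_H|t-t'|^{1/d}
$$

(Milne, 1980). In particular, if $P$ has density $q_P$, then $H$ pushes the density $q_P\circ H$ to $P$.

### 2.4 Riemannian Manifold

We keep the hypotheses of Dahal et al. (2022) and Wang et al. (2025).

**Assumption 2.1.** $\mathcal M$ is a smooth compact $d$-dimensional submanifold of $\mathbb R^D$, possibly with boundary.

**Assumption 2.2.** The target $Q$ has a density $q\ge c>0$ with respect to the volume of $\mathcal M$.

Put $V=\mathrm{Vol}(\mathcal M)$, fix $c<1/V$, and let $\mathcal Q$ be the set of all such targets. Their densities need not be continuous or bounded above. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the embedded manifold and on $c,m,r,\kappa$. A ball of radius $t\le1$ centered on $\mathcal M$ meets it in volume $\asymp t^d$.

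**Lemma 2.3.** If $\mathcal M$ is connected, there are a Lipschitz map $\Psi:[0,1]^d\to\mathcal M$ and $c_0>0$ such that every $Q\in\mathcal Q$ equals $\Psi_\sharp P$ for some $P$ with density $q_P\ge c_0$.

### 2.5 Existing Work

The result we improve is the following.

**Lemma 2.4** (Wang et al., 2025, Theorem 3.1). Under Assumptions 2.1 and 2.2, $W_1$ error $\epsilon$ is attained with bounded weights, depth $O(\log(1/\epsilon))$ and width

$$
p=O(D\epsilon^{-m/\alpha(m,\epsilon)})\quad(m\le d),\qquad p=O(D\epsilon^{-d/\alpha})\quad(m>d).
$$

Here $\alpha\in(0,1)$, and $\alpha(m,\epsilon)\to0$ as $\epsilon\to0$.

On network size, Bailey and Telgarsky (2018) and Perekrestenko et al. (2021) used sawtooth maps to raise the dimension of noise. Yang et al. (2022) obtained error $O((p^2L)^{-1/s})$ for every $s>d$, without bounds on the weights or the Lipschitz constant.

On steepness, the closest result is that of Huang et al. (2026). For scalar input, any law on $[0,1]^d$ and finite $r$, their fixed-width recurrence attains error $\epsilon$ in $O(\epsilon^{-d})$ steps, with the optimal Lipschitz constant $O(\epsilon^{-\max\{r,d-1\}})$. Tanielian et al. (2020) and Salmona et al. (2022) used isoperimetry to obtain lower bounds for disconnected or multimodal targets. Badger and Palmer (2026) and Shchepin (2026) constructed surjections between cubes with the sharp Hölder exponent $m/d$; we do not use these maps.

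We do use the following theorem, which builds on Shen et al. (2022) and Ou et al. (2024). For integer $\beta$, the class $C^\beta$ requires the derivatives of order $\beta-1$ to be Lipschitz.

**Lemma 2.5** (Nagler, 2026, Theorem 3.1). For $\beta>0$ and $k\ge1$ there is $C=C(\beta,k)$ with the following property. For all $p\ge2$ and $L\ge1$, every function in the unit ball of $C^\beta([0,1]^k)$ is uniformly within $C(p^2L^2\log p)^{-\beta/k}$ of a ReLU network with width at most $Cp$, depth at most $CL$ and parameters in $[-1,1]$.

## 3 Main Theory

Define the worst-case error

$$
\mathcal E_r=\sup_{Q\in\mathcal Q}\ \inf\big\{W_r(g_\sharp\rho,Q):\ g\in\mathscr G_{NN}(m,L,p,\kappa),\ \mathrm{Lip}(g)\le\Lambda\big\}
$$

and the exponent

$$
\gamma=\max\Big\{\frac{d-m}{m},\ \frac{r(d-1)}{r+d}\Big\}.
$$

For $r=\infty$ the second entry is $d-1$. For $d=1$ we have $\gamma=0$, and we read $\Lambda^{-1/\gamma}$ as zero.

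**Theorem 3.1 (Sharp Approximation Rate).** Let Assumptions 2.1 and 2.2 hold with $\mathcal M$ connected. For every $m\ge1$ and $r\in[1,\infty]$ there is $C_0$ such that, for all $p,L\ge C_0$ and $\Lambda\in[C_0,\infty]$,

$$
\mathcal E_r\asymp(p^2L^2\log p)^{-1/d}+\Lambda^{-1/\gamma}.
$$

At the depth $L\asymp\log(1/\epsilon)$ of Lemma 2.4, the necessary and sufficient width is therefore

$$
p\asymp\epsilon^{-d/2}\log^{-3/2}(1/\epsilon)
$$

for every $m$, already with $\kappa=1$. This improves both cases of that lemma. The same network can have Lipschitz constant of order $\epsilon^{-\gamma}$, and no larger network improves this order. The exponent $\gamma$ decreases with $m$ until

$$
m_*=\frac{d+r}{r+1}
$$

and is constant afterwards. No logarithmic factor appears at $m=m_*$.

The upper bound for $m=1$ follows quickly from Lemma 2.5 and a known use of space-filling curves. The main new content is the case $m\ge2$, $r<\infty$.

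The theorem also identifies the smallest generator class that learns at the rate $n^{-1/d}$. Let $Q_n$ be the empirical law of $n$ independent samples from $Q$. Let $\widehat g_n$ minimize $W_r(g_\sharp\rho,Q_n)$ over the class defining $\mathcal E_r$.

**Theorem 3.2 (Statistical Guarantee).** In the setting of Theorem 3.1, let $r<d/2$. If $p^2L^2\log p\ge n$ and $\Lambda\ge n^{\gamma/d}$, then

$$
\sup_{Q\in\mathcal Q}\mathbb E\,W_r(\widehat g_{n\sharp}\rho,Q)\le Cn^{-1/d}.
$$

Up to constants, both conditions are necessary for any estimator in the class to attain this rate.

The remaining manifolds allowed by Assumption 2.1 need the same size but a different exponent.

**Corollary 3.3.** If $\mathcal M$ is disconnected and $r<\infty$, Theorem 3.1 holds with $\gamma$ replaced by $\max\{(d-m)/m,\ r\}$.

## 4 Examples

Wang et al. (2025) simulate generators on a square, a cylinder and a cube. Our proofs cover all three; for the square and cube, $\Psi$ is the identity. The table gives the order of $\mathcal E_1$ when size is not the limiting resource. Its entries follow from Theorem 3.1 and are not experimental.

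| Support | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Square or cylinder ($d=2$) | $\Lambda^{-1}$ | $\Lambda^{-3}$ | $\Lambda^{-3}$ |
| Cube ($d=3$) | $\Lambda^{-1/2}$ | $\Lambda^{-2}$ | $\Lambda^{-2}$ |

On the cube, two inputs already give the best worst-case rate.

## 5 Sketch of the Proof

This section derives the theorems from lemmas proved in the Appendix.

### 5.1 Proof of Theorem 3.1

**Definition 5.1.** A map has *size $n$* if, whenever $p\ge2$, $L\ge1$ and $p^2L^2\log p\ge n$, it is computed on its domain by a network with width at most $Cp$, depth at most $CL$ and parameters in $[-1,1]$. For a family of maps, $C$ is required to be uniform.

**Lemma 5.2.**

(a) Minima, maxima, affine maps with coefficients at most $Cn^C$, and $\langle t\rangle$ on $|t|\le Cn^C$ have size $n$. Size $n$ is preserved by boundedly many compositions and concatenations.

(b) If $F_j$ has size $2^{-j}n$ for $0\le j\le\log_2n$, then $\sum_jF_j$ has size $n$.

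The networks of Lemma 2.5 can be very steep. The next lemma removes steepness at small scales. It combines shifted grids, as in Lu et al. (2021), with McShane's extension formula. See Shi et al. (2026) for Lipschitz control in regression.

**Lemma 5.3.** Let $F$ have size $n$ on $[0,1]^m$, and let $1\le M\le Cn^C$. Suppose $|F(x)-F(x')|\le\epsilon$ whenever $|x-x'|\le1/M$. Then some $g$ of size $n$ satisfies $\|g-F\|_\infty\le C\epsilon$ and $\mathrm{Lip}(g)\le C\epsilon M$.

Let $K\ge1$ be an integer, $\epsilon=2^{-Km/d}$ and $n=\epsilon^{-d}$. We claim that each $Q\in\mathcal Q$ has a generator of size $n$ with

$$
\|g\|_\infty\le C,\qquad \mathrm{Lip}(g)\le C\epsilon^{-\gamma},\qquad W_r(g_\sharp\rho,Q)\le C\epsilon. \tag{1}
$$

Taking the largest $K$ that the budgets $p,L,\Lambda$ permit then gives the upper bound. Write $Q=\Psi_\sharp P$ as in Lemma 2.3.

#### 5.1.1 Case 1: $m=1$, $d=1$ or $r=\infty$

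Here $\gamma=d-1$, and we use only the first input. We compose a space-filling curve with a quantile function, a device also used by Huang et al. (2026). The quantile function $G$ of the density $q_P\circ H$ is $1/c_0$-Lipschitz. Hence $\Psi\circ H\circ G$ is $1/d$-Hölder and generates $Q$ exactly. Lemma 2.5 approximates it uniformly within $C\epsilon$ at size $n$. Lemma 5.3 with $M=\epsilon^{-d}$ gives (1).

#### 5.1.2 Case 2: $m,d\ge2$ and $r<\infty$

Define the folding map $\Pi:\mathbb R^d\to[0,1]^d$ by $\Pi(y)_i=2\langle y_i/2\rangle$. It is 1-Lipschitz and fixes the cube pointwise.

**Lemma 5.4.** There is $f:[0,1]^m\to\mathbb R^d$ with

$$
\|f\|_\infty\le C,\qquad\mathrm{Lip}(f)\le C\epsilon^{-\gamma},\qquad W_r((\Pi\circ f)_\sharp\rho,P)\le C\epsilon.
$$

**Lemma 5.5.** The map constructed in Lemma 5.4 is uniformly within $C\epsilon$ of a map of size $n$.

By Lemma 2.5, $\Psi$ is also within $C\epsilon$ of a map of size $n$. The same is therefore true of $\Psi\circ\Pi\circ f$. Lemma 5.3 with $M=\epsilon^{-1-\gamma}$ gives (1).

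#### 5.1.3 Lower Bounds

The following three bounds complete the proof.

**Lemma 5.6.** Let $p\ge2$, $L\ge1$ and $\Lambda\ge1$. Whether or not $\mathcal M$ is connected:

(a) $\mathcal E_r\gtrsim(p^2L^2\log p)^{-1/d}$.

(b) If $m<d$, then $\mathcal E_r\gtrsim\Lambda^{-m/(d-m)}$.

(c) If $d\ge2$, then $\mathcal E_r\gtrsim\Lambda^{-(1+d/r)/(d-1)}$.

### 5.2 Proof of Theorem 3.2

A minimizer exists because the admissible parameter set is compact. As in Wang et al. (2025), the triangle inequality gives

$$
W_r(\widehat g_{n\sharp}\rho,Q)\le\mathcal E_r+2W_r(Q_n,Q).
$$

For $r<d/2$, every law $P$ on $[0,1]^d$ satisfies $\mathbb EW_r(P_n,P)^r\le Cn^{-r/d}$ (Fournier and Guillin, 2015, Theorem 1). Push this bound forward by $\Psi$, and apply Jensen's inequality and Theorem 3.1. Necessity follows because the worst-case risk of any estimator in the class is at least $\mathcal E_r$. ∎

## 6 Discussion

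For densities bounded below, underestimating the dimension has a price, but it is paid in the Lipschitz constant, and only when $m<(d+r)/(r+1)$. One consequence is that the transition in the worst-case rate does not occur at the intrinsic dimension. For $W_1$ it occurs near half of it.

The results have three limitations. They concern existence and do not show that training finds these networks. We have not tracked the constants, including their dependence on $D$. Finally, $\Lambda$ bounds the Lipschitz constant of the realized function; a bound on the product of the layer norms is a stronger constraint and may give different rates.

## Appendix A: Additional Proof Details

### A.1 Proof of Lemma 2.3

The manifold has a finite triangulation in which each closed simplex is $C^1$-embedded (Munkres, 1966). Since $\mathcal M$ is connected, so is the graph of $d$-simplices joined by common facets. Glue disjoint copies of these simplices along the facets of a spanning tree.

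Attaching a simplex to a piecewise linear ball along one boundary facet gives another such ball (Rourke and Sanderson, 1972). The glued complex is therefore piecewise linearly homeomorphic to $[0,1]^d$. We obtain a continuous surjection $\Psi$ that is a $C^1$ embedding on each simplex of a finite triangulation of the cube.

Thus $\Psi$ is Lipschitz, and it pushes Lebesgue measure to a density $\psi$ bounded above and below by positive constants. Take $q_P=(q/\psi)\circ\Psi$. ∎

### A.2 Proof of Lemma 5.2

(a) Passing each signal as its positive and negative parts implements composition, concatenation, minima and maxima with unit weights. Copying a signal $p$ times and adding the copies multiplies it by $p$. Since $n\le p^{5L}$, any coefficient up to $Cn^C$ takes $O(L)$ layers.

On $[0,1/2]$, the map $\langle pt\rangle/p$ is a sum of $O(p)$ ReLU units with parameters in $[-1,1]$. Iterating $t\mapsto\langle pt\rangle$ a total of $i$ times gives $\langle p^it\rangle$. Apply this to $|t|/p^i$ with a suitable $i=O(L)$.

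(b) There are $O(\log\max\{p,L\})$ summands. If $L\ge p$, use width parameter $p$ and depth parameters $L_j=\lceil2^{-j/2}L\rceil$. Evaluate the summands in sequence, carrying the input and the partial sum. The total depth is $O(L)$.

If $p>L$, evaluate them in parallel with depth parameter $L$ and $p_j=\lceil\max\{2^{1-j/2}p,\sqrt p\}\rceil$. Then $p_j^2\log p_j\ge2^{-j}p^2\log p$ and $\sum_jp_j=O(p)$. ∎

### A.3 Proof of Lemma 5.3

We may assume $F$ is scalar. The function $R(t)=t+\frac14-\langle t+\frac14\rangle$ satisfies $|R(t)-t|\le\frac14$ and is locally constant where $\langle t\rangle<\frac14$.

For $a\in\{0,\frac13,\frac23\}^m$, let $\pi_a(x)$ have coordinates $(R(Mx_i-a_i)+a_i)/M$, clipped to $[0,1]$. Put

$$
\delta_a(x)=\max_i\langle Mx_i-a_i\rangle,\qquad g(x)=\min_a\{F(\pi_a(x))+30\epsilon\,\delta_a(x)\}.
$$

By Lemma 5.2, $g$ has size $n$. Always $|F(\pi_a(x))-F(x)|\le\epsilon$, and some $a$ has $\delta_a(x)\le\frac16$. Hence $F-\epsilon\le g\le F+6\epsilon$, and every minimizing $a$ has $\delta_a(x)\le\frac7{30}<\frac14$.

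For those $a$, the map $\pi_a$ is constant near $x$. Locally, $g$ is therefore a minimum of $30\epsilon M$-Lipschitz functions. The cube is convex, so the same Lipschitz bound holds globally. ∎

### A.4 Proof of Lemma 5.4

We use nested cubes whose surrounding shells connect the nodes of a tree, in the manner of Kaufman (1979). Steps 1–3 build a family of maps. Step 4 selects shells whose mass can be counted as error. Steps 5 and 6 fit the other shells under the target density, and Step 7 selects a map from the family.

A small constant $\eta\in(0,1)$ will be fixed at the end. Until then, constants $C$ are independent of $\eta$. The *cost* of a transport is the integral of the $r$th power of its displacement.

**Step 1: Scales.** For $0\le k\le K$, put

$$
s_k=2^{-k},\quad \bar h_k=s_k^{m/d},\quad \theta_k=(\epsilon^rs_k^m)^{1/(d+r)},\quad \bar\lambda_k=\frac{\bar h_k}{\theta_k},\quad \Lambda_k=\frac{s_k^{m-1}}{\eta\,\theta_k^{d-1}}.
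$$

These are geometric sequences whose ratios depend only on $m,d,r$. The sequences $\theta_k$ and $\bar\lambda_k$ strictly decrease to $\theta_K=\epsilon$ and $\bar\lambda_K=1$. Direct substitution gives

$$
\theta_k^r=\epsilon^r\bar\lambda_k^d,\qquad \eta\Lambda_ks_k=\bar h_k\bar\lambda_k^{d-1},\qquad \max_k\Lambda_k=\max\{\Lambda_0,\Lambda_K\}=\epsilon^{-\gamma}/\eta. \tag{2}
$$

**Step 2: Dividing the target.** Take the complete $2^m$-ary tree of depth $K$. For a node $v$ at level $k$, write $s_v=s_k$ and $\theta_v=\theta_k$. Fix a cubical grid on $[0,1]^d$ of mesh at most $\epsilon$.

Let $\Sigma$ be the set of pairs $(w,\nu)$ satisfying these conditions:

- $\nu$ has a density $q_\nu\in[0,c_0/2]$ that is constant on grid cells.
- The node weights $w_v$ are nonnegative, and $|\nu|+\sum_vw_v=1$.
- The subtree rooted at $v$ has total weight at most $s_v^m$.
- Each leaf has weight at least $(s_K/2)^m$.

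This set is finite-dimensional, compact and convex. It contains $\nu=0$ with all weight shared equally among the leaves. The measure $\nu$ is the part of $P$ reserved for transit mass.

Fix $(w,\nu)\in\Sigma$. Give $[0,1]$ the density $(q_P-q_\nu)\circ H\ge c_0/2$. Cut it into consecutive intervals $J_v^0$ of masses $w_v$, in depth-first order. The intervals of the subtree at $v$ form one interval $J_v$. Let $y_v$ be the image under $H$ of its left endpoint, and put

$$
h_v=|J_v|^{1/d},\qquad \lambda_v=h_v/\theta_v.
$$

If $v$ has level $k$ and parent $u$, then

$$
0<h_v\le h_u\le C\bar h_k,\qquad |y_v-y_u|\le C_Hh_u.
$$

The lower bound on the density makes all cut points continuous in $(w,\nu)$.

We will use the following *counting bound*. A ball of radius $CT$ meets $H(J_u)$ for only $O(1)$ nodes $u$ of a given level with $h_u\ge T/6$. Indeed, each such $J_u$ contains an interval of length $(T/6)^d$ that maps into a concentric ball of radius $O(T)$. These intervals have disjoint interiors, and $H$ preserves measure.

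**Step 3: The map.** Each node $v$ receives a cube $S_v$ and a concentric *core*. For the root, both are $[0,1]^m$. Divide the core of an internal node $u$ into $2^m$ equal cubes $S_v$, one for each child. If $v$ has level $k$, define on $S_v$

$$
z(x)=\big(h_u-\Lambda_k\operatorname{dist}(x,\partial S_v)\big)_+,\qquad \bar z=\min\{z,h_u-z\}.
$$

The core of $v$ is $\{z=0\}$, and its *shell* is $\{z>0\}$. By (2), the shell has thickness at most $C\eta\bar\lambda_k^{1-d}s_k$. Since $\sum_k\bar\lambda_k^{1-d}\le C$, for small $\eta$ all cubes and cores of level $k$ have sides in $[s_k/2,s_k]$.

Let $x^v$ be the lower corner of $S_v$, and let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^d$. Set

$$
\phi_v(x)=\frac1{s_k}\sum_{i=1}^m(x_i-x_i^v),\qquad Y_v=y_v+h_v\phi_v\mathbf e_2,
$$

$$
N_k=\bar\lambda_k^{1+1/d},\qquad \xi_{k,i}=\bar\lambda_kN_k^{i-2}.
$$

On $S_v$ define

$$
f_v=Y_v+\frac z{h_u}(Y_u-Y_v)+(C_H+1)\bar z\,\mathbf e_1+\min\{\bar z,\theta_k\}\sum_{i=3}^d\langle\xi_{k,i}\phi_v\rangle\mathbf e_i. \tag{3}
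$$

The last term is a sawtooth curve of the kind used by Bailey and Telgarsky (2018).

We have $f_v=Y_u$ on $\partial S_v$ and $f_v=Y_v$ on the core. Thus setting $f=f_v$ on each shell and on each leaf core defines a continuous map on $[0,1]^m$.

On $S_v$ we have $|Y_u-Y_v|\le Ch_u$. Moreover $\xi_{k,i}\le\bar\lambda_k^d$ for $i\le d$. By (2), every term of (3) has gradient $O(\Lambda_k)$. Therefore

$$
\mathrm{Lip}(f)\le C\epsilon^{-\gamma}/\eta,\qquad |f_v-y_v|\le C(z+h_v),\qquad\|f\|_\infty\le C. \tag{4}
$$

Within a shell, each level set of $z$ is the boundary of a cube. Since $m\ge2$, each face is a union of axis-parallel segments, along which $\phi_v$ changes at rate $1/s_k$. Consequently, the image of Lebesgue measure on the shell under $(z,\phi_v)$ is supported in $[0,h_u]\times[0,m]$ and has density at most

$$
2ms_k^{m-1}/\Lambda_k=2m\eta\,\theta_k^{d-1}. \tag{5}
$$

**Step 4: Shells counted as error.** Put

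$$
a(u)=\theta_u^{d-1}h_u^{1+r}=\epsilon^rs_u^m\lambda_u^{1+r}.
$$

By (5), moving the mass of the shells of all children of $u$ a distance $O(h_u)$ costs $O(a(u))$.

The $2^{mj}$ descendants $j$ levels below $u$ satisfy $\sum h_v^d\le h_u^d$. Hence $\sum h_v^{1+r}\le2^{mj(1-(1+r)/d)_+}h_u^{1+r}$, and

$$
\sum_{v\ j\text{ levels below }u}a(v)\le2^{-\alpha j}a(u),\qquad 
\alpha=m\Big[\frac{d-1}{d+r}-\Big(1-\frac{1+r}d\Big)_+\Big]>0. \tag{6}
$$

Any set of nodes in which none is an ancestor of another has $\sum s_v^m\le1$. Apply this and (6) to the topmost nodes with $\lambda_v\in[t,2t]$. It follows that all nodes with $\lambda_v\in[t,2t]$ together satisfy $\sum a(v)\le C\epsilon^rt^{1+r}$, and thus $\sum s_v^m\le C$. Summing over dyadic $t$ gives

$$
\sum_vs_v^m\min\{\lambda_v,\lambda_v^{-1}\}^{1/d}\le C. \tag{7}
$$

This bound is independent of the depth of the tree, which is why no logarithm appears.

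Let $u^{(j)}$ be the ancestor $j$ levels above $u$, with $u^{(0)}=u$. Put $\tau=\alpha/(r+2)$. For each internal node define

$$
\omega_u=\min_j\ \min\big\{1,\,(2^{-\tau j}\lambda_{u^{(j)}}-1)_+\big\}.
$$

If $\omega_u<1$, then $\lambda_{u^{(j)}}<2^{1+\tau j}$ for some $j$. Charging $u$ to that ancestor and using (6) and (7),

$$
\sum_{\omega_u<1}a(u)\le\sum_va(v)\sum_{j\ge0:\ 2^{1+\tau j}>\lambda_v}2^{-\alpha j}
\le C\epsilon^r\sum_vs_v^m\min\{\lambda_v^{1+r},\lambda_v^{-1}\}\le C\epsilon^r. \tag{8}
$$

Call $u$ *active* if $\omega_u>0$. Then $\lambda_{u^{(j)}}>2^{\tau j}$ for all $j$, and all ancestors of $u$ are active. Applying this to the deepest active interval containing a given point yields

$$
\sum_{u\text{ active}}\lambda_u^{-1/d}\,\mathbf 1_{J_u}\le C\quad\text{almost everywhere}. \tag{9}
$$

Let $\omega(x)=\omega_u$ on the shells of the children of $u$, and $\omega(x)=0$ on leaf cores. The transit measure is $\mu=f_\sharp(\omega\rho)$.

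**Step 5: Smoothing each shell.** Let $v$, at level $k$, have an active parent $u$. Split its shell into the nonempty pieces

$$
T/2<\theta_k+h_v+z\le T,\qquad T\in2^{\mathbb Z}.
$$

Since $h_u\ge\theta_k$, each resulting pair $(v,T)$ satisfies $\theta_v+h_v\le T\le6h_u$. Summing over all such pairs,

$$
\sum_{(v,T)}\theta_v^{d+r}(\theta_v/T)^{1/d}\le C\epsilon^r\sum_{v\text{ with active parent}}s_v^m(1+\lambda_v)^{-1/d}\le C\epsilon^r. \tag{10}
$$

For the last inequality, use (7) on the nodes with $\lambda_v>1$. The others are inactive and have active parents, so none is an ancestor of another.

We now bound the mass that a piece sends into a cube of side $t$. Since $\phi_u-\phi_v/2$ is constant, $f_v$ depends only on $(z,\phi_v)$.

- Its first coordinate depends only on $z$. It has two linear parts, with slopes at least 1 in absolute value. So $z$ is confined to a set of measure at most $2t$.
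- For fixed $z$, its second coordinate is affine in $\phi_v$, with slope $(1-z/h_u)h_v+z/2\ge(z+h_v)/4$. If $z+h_v\ge T/4$, this confines $\phi_v$ to an interval of length $l=16t/T$.

*The part with $\bar z\ge\theta_k$.* Here $z+h_v\ge T/4$. Take $t=\theta_k/N_k$. For fixed $z$, each coordinate $i\ge3$ confines $\langle\xi_{k,i}\phi_v\rangle$ to an interval of length $1/N_k$. Within an interval of length $l'$, this leaves at most $2l'\xi_{k,i}+2$ intervals of length $1/\xi_{k,i+1}$.

Since $l\xi_{k,3}=16\bar h_k/T\ge1/C$, applying this successively for $i=3,\dots,d$ leaves values of $\phi_v$ of measure at most $ClN_k^{2-d}$. The same bound is immediate when $d=2$. By (5), the mass in the cube is at most

$$
C\eta\theta_k^{d-1}\cdot t\cdot\frac tT\Big(\frac t{\theta_k}\Big)^{d-2}=C\eta\frac{\theta_k}T\,t^d.
$$

Average this part of $\mu$ over the cells of a grid of mesh $t$. Its density becomes at most $C\eta\theta_k/T$. The shells of level $k$ have total volume at most $C\bar\lambda_k^{1-d}$. So by (2), the total cost over all levels is at most

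$$
C\sum_k\bar\lambda_k^{1-d}(\theta_k/N_k)^r\le C\epsilon^r\sum_k\bar\lambda_k^{-1/d}\le C\epsilon^r.
$$

*The part with $\bar z<\theta_k$.* Its mass is at most $C\eta\theta_k^d$. Take $t=\theta_k(\theta_k/T)^{1/d}$. If $T\ge4\theta_k$, then $z+h_v\ge T/4$, and the second coordinate bounds the mass in a cube by $C\eta\theta_k^d\,t/T$. If $T<4\theta_k$, the same bound holds because $t\asymp T$.

Averaging at mesh $t$ therefore gives density at most $C\eta(\theta_k/T)^{1/d}$, at cost at most $C\theta_k^{d+r}(\theta_k/T)^{1/d}$. By (10), these costs sum to $O(\epsilon^r)$.

Combining the two parts and using (4), we obtain a measure $\tilde\mu$ with $W_r(\mu,\tilde\mu)\le C\epsilon$ and density at most $C\eta G$, where

$$
G=\sum_{(v,T)}(\theta_v/T)^{1/d}\,\mathbf 1_{B_{v,T}},\qquad B_{v,T}=B(y_v,CT).
$$

**Step 6: Removing overlaps.** We apply a Calderón–Zygmund stopping argument to $G$. The terms belonging to the children of an active $u$ have total integral at most $C\lambda_u^{-1/d}|J_u|$, because $T\le6h_u$. Thus $\int G\le C$ by (9).

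Fix a dyadic cube $I\subset\mathbb R^d$ of side $t\le1$. Among the pairs whose balls meet $I$, each of the following groups contributes at most $C|I|$ to $\int_IG$. As before, $u$ is the parent of $v$.

1. *Pairs with $T\le t$ and $h_u\le t$.* The sets $H(J_u)$ lie within $Ct$ of $I$. The intervals $J_u$ therefore lie in a set of measure $Ct^d$. Integrate (9) over that set.
2. *Pairs with $T\le t<h_u$.* The counting bound allows $O(1)$ nodes per level, and only levels with $\theta_k\le t$ occur. Each node contributes at most $C(\theta_k/t)^{1/d}t^d$. The sum over levels is geometric.
3. *Pairs with $T>t$ and $\theta_v/T\le(t/T)^{1/(d+2)}$.* For fixed $T$, the counting bound allows $O(1)$ nodes per level. Together they add at most $C(t/T)^{1/(d(d+2))}$ to $G$ on $I$. Sum over dyadic $T>t$.

Call $I$ *crowded* if $\int_IG>C_1|I|$. For a large enough constant $C_1$, no unit cube is crowded, and every crowded cube meets a ball $B_{v,T}$ with

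$$
t<T(\theta_v/T)^{d+2}\le T.
$$

Charge each maximal crowded cube to one such pair. The cubes charged to $(v,T)$ are disjoint and lie in a ball of radius $CT$. Since $r(d+2)\ge d+r+1$, (10) gives

$$
\sum_{I\text{ maximal crowded}}|I|^{1+r/d}\le C\sum_{(v,T)}T^{d+r}(\theta_v/T)^{r(d+2)}\le C\epsilon^r.
$$

Average $\tilde\mu$ over each maximal crowded cube. Its parent cube is not crowded, so the resulting density is $O(\eta)$ and the total cost is $O(\epsilon^r)$. Outside these cubes, $G\le C_1$ almost everywhere by Lebesgue differentiation.

Finally, apply $\Pi$ and average over the grid of Step 2. The support is bounded by a constant, so folding increases the density by at most a constant factor. We obtain a measure $\nu'$, with density constant on grid cells, such that

$$
q_{\nu'}\le C\eta,\qquad W_r(\Pi_\sharp\mu,\nu')\le C_2\epsilon. \tag{11}
$$

The constants are uniform over $\Sigma$. Fix $\eta$ small enough for Step 3 and for $C\eta\le c_0/2$.

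**Step 7: The fixed point.** For a leaf $v$, let $w_v'$ be the volume of its core. For an internal node $u$, let $w_u'$ be $1-\omega_u$ times the total volume of its children's shells. Then $|\mu|+\sum_vw_v'=1$. The new weights in the subtree at $v$ come from disjoint parts of $S_v$, so they sum to at most $s_v^m$. Each leaf has $w_v'\ge(s_K/2)^m$.

With this $w'$, define

$$
\Phi(w,\nu)=\{(w',\nu')\in\Sigma:\ W_r(\Pi_\sharp\mu,\nu')\le C_2\epsilon\}.
$$

This set is nonempty by (11), and convex because $W_r^r$ is convex in each argument.

The cubes, the numbers $\omega_u$ and the values $f(x)$ depend continuously on $(w,\nu)$. Hence $w'$ is continuous and, by dominated convergence, $\mu$ is weakly continuous. Transport cost is lower semicontinuous, so $\Phi$ has closed graph.

Kakutani's theorem (1941) states that a correspondence from a nonempty compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point. Take $(w,\nu)\in\Phi(w,\nu)$.

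By Step 2, $P-\nu$ is a sum of measures of masses $w_v$ supported on $H(J_v)$. The portion of the input defining $w_v'=w_v$ is mapped by $\Pi\circ f$ within $Ch_v$ of every point of $H(J_v)$. Match these portions, and match $\Pi_\sharp\mu$ with $\nu$. This gives

$$
W_r((\Pi\circ f)_\sharp\rho,P)^r\le(C_2\epsilon)^r+C\sum_vw_vh_v^r.
$$

Leaves contribute $O(\epsilon^r)$ because $h_v\le C\epsilon$. An internal node contributes nothing if $\omega_u=1$, and $O(a(u))$ otherwise. Now (8) and (4) prove the lemma. ∎

### A.5 Proof of Lemma 5.5

Write $f=Y_{\rm root}+\sum_{k=1}^KU_k$, where $U_k=f_v-Y_u$ on each level-$k$ cube $S_v$ and $U_k=0$ elsewhere. Fix $k$, and put

$$
j=K-k,\qquad b=2^{mj},\qquad n_j=2^{-j}n\ge2^K,\qquad\beta=6m+2.
$$

Then $\bar\lambda_k^d\le b$ and $\bar h_k\le b\epsilon$. We will approximate $U_k$ within $C\epsilon2^{-j}$ at size $n_j$. Lemma 5.2(b) then finishes the proof.

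The level-$k$ cubes have disjoint interiors and sides in $[s_k/2,s_k]$. Greedily color them with $O(1)$ colors so that cubes of one color are more than $2s_k$ apart. It suffices to treat one color.

Choose smooth cutoffs $\psi_v\in[0,1]$ that equal 1 on $S_v$, vanish at distance at least $s_k$ from it, and have derivatives of order $i$ bounded by $C_is_k^{-i}$. Let $\ell_{v,1},\dots,\ell_{v,2m}$ be the signed distances to the face hyperplanes of $S_v$, positive inside. Summing over the color, define

$$
A_i=\sum_v\psi_v\frac{\Lambda_k\ell_{v,i}}{\bar h_k},\qquad E=\sum_v\psi_v\frac{h_u}{\bar h_k},\qquad Z=\sum_v\psi_v\frac{Y_v-Y_u}{h_u},\qquad\phi=\sum_v\psi_v\phi_v.
$$

Put $\delta=\min\{E,(\min_iA_i)_+\}$ and $\zeta=\min\{\delta,E-\delta\}$. Both vanish outside the cubes of this color. By (3), the contribution of the color to $U_k$ is exactly

$$
\bar h_k\Big[\delta Z+(C_H+1)\zeta\,\mathbf e_1+\min\{\zeta,\bar\lambda_k^{-1}\}\sum_{i=3}^d\langle\xi_{k,i}\phi\rangle\mathbf e_i\Big]. \tag{12}
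$$

By (2), the functions $A_i,E,Z,\phi$ have $C^\beta$ norms at most $Cbs_k^{-\beta}\le Cn_j^C$. Lemmas 2.5 and 5.2(a) approximate them at size $n_j$ with error

$$
Cbs_k^{-\beta}n_j^{-\beta/m}=Cb\,2^{-j\beta(1-1/m)}\le Cb\,2^{-j\beta/2}.
$$

The functions $E,Z,\phi$ and their approximants are bounded by $C$. On this range, the bracket in (12) is a $Cb$-Lipschitz function of $(A_i,E,Z,\phi)$. Its minima and sawtooth functions are computed exactly by Lemma 5.2(a). Its products have bounded factors, so Lemma 2.5 in dimension two computes each within $Cn_j^{-\beta/2}\le C2^{-j\beta/2}$.

The total error is at most $C\bar h_kb^22^{-j\beta/2}\le C\epsilon b^32^{-j\beta/2}=C\epsilon2^{-j}$. ∎

### A.6 Proof of Lemma 5.6

Let $\sigma_{y,t}$ be the normalized volume on $\mathcal M\cap B(y,t)$.

**(a)** This is the standard entropy comparison. For small $t$, choose $2M$ points of $\mathcal M$ at mutual distance at least $3t$, with $M\asymp t^{-d}$, and pair them. Selecting one point $y_i$ from each pair gives the target

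$$
c\,\mathrm{Vol}+\frac{1-cV}M\sum_{i=1}^M\sigma_{y_i,t}\in\mathcal Q.
$$

By the Varshamov–Gilbert bound, there are at least $2^{M/8}$ selections that pairwise differ in at least $M/8$ places. Testing against the distance to the union of one selection's balls shows that their $W_1$ distances are at least $(1-cV)t/8$.

A generator has $O(p^2L)$ bounded parameters. By induction over layers, changing each by at most $\zeta$ changes the output by at most $p^{CL}\zeta$. The class therefore has a uniform cover of radius $t/C$ whose log-cardinality is $O(p^2L(L\log p+\log(1/t)))$. If $\mathcal E_r$ were below a small enough multiple of $t$, distinct targets would require distinct members of the cover, so

$$
t^{-d}\le Cp^2L\big(L\log p+\log(1/t)\big).
$$

For $t^{-d}=Ap^2L^2\log p$ this implies $A\le C(1+\log A)$, which fails for a large constant $A$.

**(b)** We use the volume argument given for curves by Huang et al. (2026). For $t\le1$, the image of a $\Lambda$-Lipschitz generator is covered by $C(\Lambda/t)^m$ balls of radius $t$. Its $t$-neighborhood thus meets $\mathcal M$ in volume at most $C\Lambda^mt^{d-m}$. This is at most $V/2$ when $t$ is a small multiple of $\Lambda^{-m/(d-m)}$. Every $Q\in\mathcal Q$ then has mass at least $cV/2$ at distance at least $t$ from the image.

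**(c)** We adapt the isoperimetric method of Tanielian et al. (2020) and Salmona et al. (2022). We claim that there is $C_3\ge2$ with the following property. Let $\varphi:\mathbb R^D\to\mathbb R$ be 1-Lipschitz and $t\le1$, and suppose

$$
Q(\varphi\le t)\ge a,\qquad Q(\varphi\ge4t)\ge a,\qquad Q(t<\varphi<4t)\le\frac{at}{C_3\Lambda}.
$$

Then every $\Lambda$-Lipschitz $g$ satisfies

$$
W_r(g_\sharp\rho,Q)\ge t\Big(\frac{at}{C_3\Lambda}\Big)^{1/r}. \tag{13}
$$

To see this, put $\mu=g_\sharp\rho$. If $\mu(\varphi\le2t)<a/2$ or $\mu(\varphi\ge3t)<a/2$, then mass $a/2$ must move at least $t$, which gives (13). Otherwise, let $F$ be $\varphi\circ g$ clipped to $[2t,3t]$. The $L^1$ Poincaré inequality on the cube gives

$$
at/2\le\int\Big|F-\int F\Big|\le C\int|\nabla F|\le C\Lambda\,\mu(2t<\varphi<3t).
$$

For suitable $C_3$, the last mass is at least $2at/(C_3\Lambda)$. At least half of it must leave $\{t<\varphi<4t\}$, and so must move at least $t$. This proves (13).

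Now fix $y\in\mathcal M$ and take

$$
\varphi=\|\cdot-y\|,\qquad Q=c\,\mathrm{Vol}+(1-cV)\sigma_{y,t},\qquad a=\min\{1-cV,\,cV/2\}.
$$

The annulus $\{t<\varphi<4t\}$ has mass $O(t^d)$. The hypotheses therefore hold when $t$ is a small multiple of $\Lambda^{-1/(d-1)}$, and (13) gives error $\gtrsim t^{1+d/r}$. ∎

**Remark.** The exponent in (c) cannot be improved by allowing constants to depend on the target. Take $t_j=2^{-j!}$ and

$$
Q=c\,\mathrm{Vol}+(1-cV)\sum_{j\ge1}2^{-j}\sigma_{y,t_j}.
$$

The annulus at radius $t_j$ has mass $O(t_j^{d-d/j})$. Thus (13) applies with $a=(1-cV)2^{-j}$ and $\Lambda_j=t_j^{1-d+o(1)}$. It gives error at least $t_j^{1+d/r+o(1)}$ for this single $Q$.

### A.7 Proof of Corollary 3.3

The manifold has finitely many components $\mathcal M_i$, each of mass at least $c\,\mathrm{Vol}(\mathcal M_i)$. Apply (1) to each conditional law to obtain generators $g_i$. Divide the input cube along $x_1$ into slabs of volumes $Q(\mathcal M_i)$. Let $\tilde g_i$ be $g_i$ rescaled to its slab, with the first input clipped outside it.

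Let $\chi_i\in[0,1]$ be a piecewise linear function of $x_1$ with slope at most $\epsilon^{-r}$. Choose it to vanish outside slab $i$ and to equal 1 on that slab except within $\epsilon^r$ of its ends. With $C\ge\max_i\|g_i\|_\infty$, define coordinatewise

$$
g=\sum_i\max\{-C\chi_i,\ \min\{\tilde g_i,C\chi_i\}\}.
$$

This map has size $n$ and Lipschitz constant $O(\epsilon^{-\gamma}+\epsilon^{-r})$. It is bounded and agrees with the appropriate $\tilde g_i$ outside a set of measure $O(\epsilon^r)$. Its error is therefore $O(\epsilon)$. Since $r>r(d-1)/(r+d)$, this is the claimed upper bound.

For the lower bound, apply (13) with $\varphi=\operatorname{dist}(\cdot,\mathcal M_1)$ and small fixed $t$ and $a$. This gives $\mathcal E_r\gtrsim\Lambda^{-1/r}$. Combine it with Lemma 5.6(a) and (b). ∎
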